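\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,noend]{algorithm2e}
\DontPrintSemicolon

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\bigo}[1]{\mathcal{O}(#1)}
\newcommand{\pluseq}{\mathrel{+{=}}}
\newcommand{\minuseq}{\mathrel{-{=}}}

\title{Short Proofs of the I/O Bounds for Symmetric\\ Linear Algebra Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the classical algorithms for the symmetric rank update (SYRK) of
an $N\times N$ matrix by an $N\times M$ matrix, and for the $N\times N$
Cholesky factorization. Their operations are executed once each, in any valid
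order, using an initially empty fast memory of size $S$. Beaumont,
Eyraud-Dubois, V\'erit\'e and Langou found the leading constants in the I/O
complexity of both kernels.

We give a simpler proof of their lower bounds: $N^2M/\sqrt{2S}$ loads for
SYRK, and $N^3/(3\sqrt{2S})$ loads and stores for Cholesky. Earlier proofs cut
the schedule into phases of equal communication and solve an optimization
problem. We cut it into phases that touch $S$ entries of the matrix being
updated. No optimization remains, and no lower-order term is lost.

We also give a short, self-contained proof of the upper bounds. For fixed
$S\ge3$, let $k$ be the largest integer with $k(k+1)/2\le S$. Then
$N^2M/(k-1)+N^2/2+\bigo{NM}$ loads suffice for SYRK, and
$N^3/(3(k-1))+\bigo{N^{5/2}}$ loads and stores suffice for Cholesky, with
hidden constants that depend on $S$. Since $k-1=\sqrt{2S}-\bigo{1}$, the
leading coefficients of the upper and lower bounds have a ratio tending to $1$
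as $S$ grows.
\end{abstract}

\section{Introduction}

Moving data often costs more than computing with it, and much work has gone
into finding how little data movement the basic kernels of dense linear algebra
require. The usual setting has a fast memory of size $S$, where all arithmetic
takes place, and an unbounded slow memory. The set of operations is fixed, and
one looks for the schedule with the fewest transfers.

Beaumont, Eyraud-Dubois, V\'erit\'e and Langou~\cite{bevl} showed that, in this
setting, symmetry is worth a factor $\sqrt2$ beyond the obvious halving of the
arithmetic. They obtained the lower bounds $N^2M/\sqrt{2S}$ for the SYRK update
$\mat C\pluseq\mat A\mat A\tr$ and $N^3/(3\sqrt{2S})$ for the Cholesky
factorization, together with algorithms attaining these constants. The simplest
proof of the SYRK bound known to us is that of Al~Daas et al.~\cite{aldaas25}.
Both proofs cut the schedule into phases with a prescribed amount of
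communication. They then maximize the work of a phase over all ways of dividing
its data between $\mat A$ and $\mat C$, and finally optimize the length of the
phases.

A different cut makes both optimizations unnecessary. End a phase when it has
touched $S$ entries of $\mat C$ and is about to touch another. A phase inherits
at most $S$ entries from its predecessor, and these $S$ entries of $\mat C$ use
up that allowance. So, in total, each entry of $\mat A$ touched in a phase costs
a load. Now suppose that a phase touches $a$ entries of some column of $\mat A$.
It uses that column in at most $\min(a^2,2S)/2\le a\sqrt{S/2}$ off-diagonal
multiplications. Each load thus pays for at most $\sqrt{S/2}$ of the roughly
$N^2M/2$ multiplications, which is the bound.

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model}
fixes the model, in which each operation is executed once and the fast memory
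starts empty. We then prove the following, where $S\ge3$ and $k$ is the largest
integer with $k(k+1)/2\le S$:
\begin{itemize}
\item for all $N$ and $M$, SYRK requires at least $N^2M/\sqrt{2S}$ loads
  (Section~\ref{sec:lb-syrk}, which also recovers the bound on
  subcomputations of~\cite[Theorem~4.1]{bevl});
\item for all $N$, Cholesky requires at least $N^3/(3\sqrt{2S})$ loads and
  stores (Section~\ref{sec:lb-chol});
\item for fixed $S$, SYRK can be done with $N^2M/(k-1)+N^2/2+\bigo{NM}$ loads
  and one store per result (Section~\ref{sec:ub-syrk});
\item for fixed $S$, Cholesky can be done with $N^3/(3(k-1))+\bigo{N^{5/2}}$
  loads and stores (Section~\ref{sec:ub-chol}).
\end{itemize}
The upper bounds in~\cite{bevl} are derived with the same denominator $k-1$,
and are then stated using the approximation $k-1\simeq\sqrt{2S}$. We keep
$k-1$, because the bounds with $\sqrt{2S}$ cannot hold literally for fixed $S$
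(Remark~\ref{rem:k}). Our SYRK error term is $\bigo{NM}$, where theirs is
$\bigo{NM\log N}$. No proof below relies on a cited result.

\section{Related Works}
\label{sec:related}

\subsection{Two-level sequential model}

Cutting a schedule into phases goes back to Hong and Kung~\cite{hk}. Irony,
Toledo and Tiskin~\cite{itt} bounded the work of a phase of matrix
multiplication by the Loomis--Whitney inequality~\cite{lw}. Ballard et
al.~\cite{bdhs} extended this to factorizations, where operands may be created
in fast memory. We borrow their idea of charging such operands to stores.

Smith et al.~\cite{smith} obtained the sharp constant for matrix multiplication
by treating the number of loads per phase as a variable, whose best value is
$2S$. Kwasniewski et al.~\cite{cosma,conflux} developed a general form of this
method, which keeps track of the data reused between phases. In all these works
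a phase is delimited by its amount of communication. We are not aware of an
earlier use of the cut by updated entries.

The proof in~\cite{bevl} applies a lemma of~\cite{conflux}. It transforms an
arbitrary subcomputation into a balanced one, relaxes the resulting integer
program, and solves the relaxation with the Karush--Kuhn--Tucker conditions.
Al~Daas et al.~\cite{aldaas25} replace these steps by a symmetric
Loomis--Whitney inequality and a maximization in one variable. After optimizing
the phase length they obtain $N(N-1)M/\sqrt{2S}-2S$ for SYRK. They also treat
SYR2K and SYMM, but not Cholesky.

\subsection{Parallel model}

The symmetric Loomis--Whitney inequality was introduced by Al~Daas et
al.~\cite{aldaas23} to prove memory-independent bounds for parallel SYRK.
Lemma~\ref{lem:column} below is their inequality, with the diagonal included.
We prove it directly, by the classical slicing argument. We do not otherwise
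consider the parallel model.

\subsection{Triangle blocks and coverings}

Triangle blocks and the Cholesky panels of width $\sqrt N$ are due
to~\cite{bevl}. The algorithms there partition most of the matrix into triangle
blocks, and call three out-of-core routines of B\'ereux~\cite{bereux} for the
rest of the work. The link with Steiner systems and finite planes is developed
in~\cite{aldaas25}.

Our algorithms are streamlined versions of those in~\cite{bevl}. We let blocks
overlap, which removes both the disjointness proof and the leftover rows, and
we need no auxiliary routine. The covering estimate that we use is classical:
its leading term is due to Erd\H{o}s and Hanani~\cite{eh}, and its error term
also follows from Wilson's existence theorem for designs~\cite{wilson}. We
include an elementary proof. It combines the modular lines used in~\cite{bevl}
with a standard device of design theory, that of adjoining the same few points
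to every group.

\section{Assumptions and Methodology}
\label{sec:model}

The fast memory holds at most $S\ge3$ matrix entries and is initially empty. The
input starts in slow memory, and the output must end there. A \emph{load} or a
\emph{store} copies one entry between the two memories, and discarding an entry
is free. A \emph{schedule} executes each operation of the kernel exactly once,
with its operands in fast memory, in any order compatible with the
dependencies. Updates are done in place, and the updates of one entry may come
in any order. We write $Q$ for the number of loads and stores.

We use the same notation for both kernels. The matrix $\mat C$ is symmetric of
order $N$, and only its entries $C_{ij}$ with $i\ge j$ are kept. For SYRK,
$\mat A$ is an $N\times M$ input with $M\geq 1$, and the operations are
\[
  (i,j,\ell):\quad C_{ij}\pluseq A_{i\ell}A_{j\ell}
  \qquad (1\le j\le i\le N,\ 1\le\ell\le M).
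\]
For Cholesky, $\mat C$ is positive definite and the output is the lower
triangular $\mat A$ with $\mat C=\mat A\mat A\tr$. The operations are indexed by
$1\le\ell\le j\le i\le N$:
\[
  (i,j,\ell):\quad
  \begin{cases}
    C_{ij}\minuseq A_{i\ell}A_{j\ell} & \text{if } \ell<j,\\
    A_{ij}\gets C_{ij}/A_{jj} & \text{if } \ell=j<i,\\
    A_{jj}\gets\sqrt{C_{jj}} & \text{if } \ell=j=i.
  \end{cases}
\]
Operations of the last two kinds \emph{create} an entry of $\mat A$. The new
entry may overwrite $C_{ij}$, but we regard the two as different entries.

\subsection{Lower bound methodology}

In every case, the entries read or written by operation $(i,j,\ell)$ are
$C_{ij}$, $A_{i\ell}$ and $A_{j\ell}$. We say that the operation \emph{touches}
them.

Give $(i,j,\ell)$ weight $2$ if $i>j$ and weight $1$ if $i=j$. In other words,
count the ordered pairs $(i,j)$ and $(j,i)$ that it stands for. Write $w(H)$
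for the weight of a set $H$ of operations. The total weight $W$ of the kernel is
\begin{equation}\label{eq:W}
  W=N^2M \quad\text{for SYRK},\qquad
  W=\sum_{\ell=1}^N(N-\ell+1)^2\ge\frac{N^3}{3}\quad\text{for Cholesky}.
\end{equation}

\subsection{Triangle blocks}

The \emph{triangle block} of a set $R$ of row indices consists of the entries
$C_{ij}$ with $i,j\in R$ and $i>j$. To update it with one column of $\mat A$
takes only $|R|$ entries of that column. Let $k\ge2$ be the largest integer with
\[
  \binom k2+k=\frac{k(k+1)}2\le S .
\]
If $|R|\le k$, the block and these entries fit in fast memory together. Since
$k^2<2S<(k+1)(k+2)<(k+\frac32)^2$, we have
$\sqrt{2S}-\frac52<k-1<\sqrt{2S}$.

\section{Lower Bounds}
\label{sec:lb}

Both lower bounds come from the following statement.

\begin{theorem}\label{thm:main}
If a schedule of either kernel performs $L$ loads and creates $Z$ entries of
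$\mat A$, then $W\le\sqrt{2S}\,(L+Z)$.
\end{theorem}

We first bound the weight of a set of operations, one column at a time.

\begin{lemma}\label{lem:column}
If a set $H$ of operations touches $a$ entries of $\mat A$ and $c$ entries of
$\mat C$, then $w(H)\le a\sqrt{2c}$.
\end{lemma}

\begin{proof}
Let $a_\ell$ be the number of touched entries in column $\ell$ of $\mat A$. Let
$w_\ell$ be the number of ordered pairs $(i,j)$ such that $H$ contains
$(i,j,\ell)$ or $(j,i,\ell)$. Such a pair is specified by two touched entries of
column $\ell$. It is also specified by a touched entry of $\mat C$ and an
orientation. Hence $w_\ell\le\min(a_\ell^2,2c)\le a_\ell\sqrt{2c}$. Sum over
$\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Go through the schedule, and open a new phase just before any operation that
would make the current phase touch $S+1$ distinct entries of $\mat C$. Suppose
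that there are $T$ phases, and that phase $t$ touches $a_t$ entries of $\mat A$
and $c_t$ entries of $\mat C$. Then $c_t=S$ for $t<T$, and $c_T\le S$.

An entry touched in a phase is in fast memory when the phase opens, or else is
loaded or created during the phase. The first phase opens with no entries, and
each of the others with at most $S$. Therefore
\[
  \sum_t a_t+(T-1)S\;\le\;\sum_t(a_t+c_t)\;\le\;(T-1)S+L+Z,
\]
so $\sum_t a_t\le L+Z$. By Lemma~\ref{lem:column}, phase $t$ has weight at most
$a_t\sqrt{2S}$. Sum over $t$.
\end{proof}

\subsection{Symmetric Multiplication (SYRK)}
\label{sec:lb-syrk}

\begin{corollary}\label{cor:syrk}
Every schedule of SYRK performs at least
$\dfrac1{\sqrt2}\dfrac{N^2M}{\sqrt S}$ loads.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $Z=0$ and $W=N^2M$.
\end{proof}

The route taken in~\cite{bevl} passes through their Theorem~4.1, a bound on the
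size of a subcomputation. We did not need it, but it follows at once.

\begin{corollary}\label{cor:PX}
A set $H$ of SYRK operations $(i,j,\ell)$ with $i>j$ that touches at most $X$
entries satisfies $|H|\le\frac{\sqrt2}{3\sqrt3}X^{3/2}$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:column} and the inequality of arithmetic and geometric means,
\[
  2|H|\le\sqrt{a\cdot a\cdot2c}\le\Big(\frac{2a+2c}{3}\Big)^{3/2}
  \le\Big(\frac{2X}{3}\Big)^{3/2}.\qedhere
\]
\end{proof}

\subsection{Cholesky factorization}
\label{sec:lb-chol}

\begin{corollary}\label{cor:chol}
Every schedule of Cholesky has $Q\ge\dfrac1{3\sqrt2}\dfrac{N^3}{\sqrt S}$.
\end{corollary}

\begin{proof}
Each entry of the factor is created once and must be stored, so $L+Z\le Q$.
Apply Theorem~\ref{thm:main} and~\eqref{eq:W}.
\end{proof}

Here $Z=N(N+1)/2$, so the loads alone number at least
$N^3/(3\sqrt{2S})-N(N+1)/2$.

\begin{remark}
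Created entries do have to be accounted for, a point left implicit
in~\cite{bevl}. A complete factorization of order $n$ needs to read only
$X=n(n+1)/2$ entries, yet it performs
$\binom n3\sim\frac{\sqrt2}{3}X^{3/2}$ off-diagonal updates. For Cholesky,
Corollary~\ref{cor:PX} would therefore fail by a factor $\sqrt3$ if $X$ counted
only the entries read.
\end{remark}

\section{Communication-Optimal Algorithms}
\label{sec:ub}

As in~\cite{bevl}, $S$ is fixed in this section, and the constants hidden in
$\bigo{\cdot}$ may depend on it.

\subsection{Triangle Block SYRK}
\label{sec:ub-syrk}

\subsubsection{Covering the result matrix}

A \emph{cover} of a finite set is a family of subsets of size at most $k$ such
that any two distinct points lie together in at least one of them. Let $f(n)$ be
the least number of subsets in a cover of $n$ points.

\begin{lemma}\label{lem:cover}
$f(n)\le\dfrac{n^2}{k(k-1)}+\bigo{n}$.
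\end{lemma}

\begin{proof}
Put $B=k\cdot k!$ and $\alpha=k^4B^2$. We show by induction that
\[
  k(k-1)f(n)\le n^2+\alpha(n-B)\qquad\text{for all } n>B .
\]
For $B<n\le kB$ this follows from $f(n)\le n^2$.

Let $n>kB$. Dividing $n-k$ by $B$, write $n=kc+h$ with $c\ge1$,
$c\equiv1\pmod{k!}$ and $0\le h<B$. Arrange $kc$ of the points in $k$ groups
$\{u\}\times\mathbb Z/c\mathbb Z$, for $1\le u\le k$, and call the other $h$
points spare. Take the $c^2$ lines
\[
  \{(u,\,x+uy):1\le u\le k\},\qquad x,y\in\mathbb Z/c\mathbb Z .
\]
Two points in different groups $u$ and $v$ lie on a common line, because $u-v$
divides $k!$ and so is invertible modulo $c$. Any other pair lies in one of the
$k$ sets formed by a group and all the spare points. These sets have size
$m=c+h$, so
\[
  f(n)\le c^2+kf(m).
\]
We have $m<n$, and $km=n+(k-1)h$ gives $m>B$. By induction, and the identity
$k(k-1)c^2+km^2=n^2+(k-1)h^2$,
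\begin{align*}
  k(k-1)f(n)&\le k(k-1)c^2+km^2+k\alpha(m-B)\\
  &=n^2+\alpha(n-B)+(k-1)\big(h^2-\alpha(B-h)\big).
\end{align*}
The last term is at most $0$, since $h^2\le\alpha$ and $B-h\ge1$.
\end{proof}

\subsubsection{Communication cost analysis}

Take the cover of $\{1,\dots,N\}$ constructed above. Algorithm~\ref{alg:syrk}
holds one triangle block at a time and streams the columns of $\mat A$ past it.

\begin{algorithm}[ht]
\For{$i=1$ \KwTo $N$}{
  load $C_{ii}$, update it with $A_{i1},\dots,A_{iM}$ loaded one at a time,
  store it and discard it\;
}
\For{each set $R$ of the cover}{
  load the entries of the triangle block of $R$ that are in no earlier block\;
  \For{$\ell=1$ \KwTo $M$}{
    load $A_{i\ell}$ for all $i\in R$\;
    perform operation $(i,j,\ell)$ for each loaded entry $C_{ij}$\;
    discard the entries of $\mat A$\;
  }
  store and discard the entries of $\mat C$\;
}
\caption{SYRK from a cover}
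\label{alg:syrk}
\end{algorithm}

Each operation is executed exactly once, and at most $\binom k2+k\le S$ entries
are held at any time. Each entry of $\mat C$ is loaded once and stored once.
Entries of $\mat A$ are loaded $NM$ times for the diagonal, and at most $kM$
times for each set of the cover. With Lemma~\ref{lem:cover}, this proves:

\begin{theorem}\label{thm:ub-syrk}
For fixed $S\geq 3$, Algorithm~\ref{alg:syrk} performs $N(N+1)/2$ stores and at
most
\[
  \frac{N^2M}{k-1}+\frac{N^2}{2}+\bigo{NM}
\]
loads.
\end{theorem}

\subsection{Large Block Cholesky}
\label{sec:ub-chol}

\subsubsection{Algorithm description}

Let $b=\lceil\sqrt N\rceil$. Split the column indices into consecutive panels of
width $b$, the last one possibly narrower. There are at most $b$ panels. For
each panel $J$, from left to right, do the following.
\begin{enumerate}
\item Perform the operations $(i,j,\ell)$ with $j,\ell\in J$, in the
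  lexicographic order of $(j,\ell,i)$. Make no attempt at reuse: for each one,
  load the operands, store the result, and empty the fast memory.
\item Perform the operations $(i,j,\ell)$ with $\ell\in J$ and $j>\max J$. Up to
  sign, they form a SYRK update of the trailing matrix by the panel, so use
  Algorithm~\ref{alg:syrk}.
\end{enumerate}
This is a valid schedule. When step~1 begins, the columns in $J$ have received
all their updates from earlier panels. Step~1 then completes these columns one
after another, and step~2 reads only completed columns of $\mat A$.

\subsubsection{Communication cost analysis}

Step~1 has at most $Nb^2$ operations per panel, and each costs at most four
transfers. Its total cost is at most $4Nb^3=\bigo{N^{5/2}}$.

Step~2 is empty for the last panel. For the $t$-th panel, if it is not the last,
the trailing matrix has order $N-tb$. By Theorem~\ref{thm:ub-syrk}, step~2 then
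costs at most $b(N-tb)^2/(k-1)+\bigo{N^2}$. The error terms add up to
$\bigo{bN^2}=\bigo{N^{5/2}}$, and
\[
  \sum_{1\le t<N/b}b(N-tb)^2\le\int_0^Nx^2\,dx=\frac{N^3}3 .
\]
We have proved:

\begin{theorem}\label{thm:ub-chol}
For fixed $S\geq 3$, Cholesky has a schedule with
$Q\le\dfrac{N^3}{3(k-1)}+\bigo{N^{5/2}}$.
\end{theorem}

\begin{remark}\label{rem:k}
The denominator $k-1$ in Theorems~\ref{thm:ub-syrk} and~\ref{thm:ub-chol}
cannot be replaced by $\sqrt{2S}$ for fixed $S$. Take $S=k(k+1)/2$, as
in~\cite{bevl}, and repeat the proof of Theorem~\ref{thm:main} counting only the
pairs with $i\ne j$. Within one phase, column $\ell$ now contributes at most
\[
  \min\big(a_\ell(a_\ell-1),\,k(k+1)\big)\le k\,a_\ell .
\]
Hence SYRK needs at least $N(N-1)M/k$ loads, and Cholesky has
$Q\ge(N^3-N)/(3k)$. Since $k<\sqrt{2S}$, these exceed $N^2M/\sqrt{2S}$ and
$N^3/(3\sqrt{2S})$ by a factor that stays bounded away from $1$ for large $N$.
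The constants $1/\sqrt2$ and $1/(3\sqrt2)$ are optimal in the limit where the
matrices grow first and $S$ grows afterwards.
\end{remark}

\section{Conclusion}

Once phases are measured by the entries they update, the lower bounds for SYRK
and Cholesky reduce to one cancellation and the inequality
$\min(a^2,2S)\le a\sqrt{2S}$. The factor $\sqrt2$ has a plain origin: $S$
entries of a symmetric matrix stand for up to $2S$ ordered pairs of indices. The
upper bounds need only a cover of the pairs of rows by small sets. As
in~\cite{bevl}, the algorithms are of theoretical interest, since their
lower-order terms have constants that grow very quickly with $S$. For
$S=k(k+1)/2$, our bounds place the optimal coefficient of $N^2M$ between $1/k$
and $1/(k-1)$, and we leave its exact value open.

\end{document}
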